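# Overfitting in contrastive learning via the facets of a convex hull

Claude

*Autonomous unpublished manuscript*

Contrastive learning can fit a non-normalised mixture of exponential families with no bounds on its parameters, because the cross-entropy loss is never negative. We ask how far a superfluous component then lowers the training loss. If the convex hull of the $n$ feature vectors has $N_n$ facets, we prove that each superfluous component lowers the total loss by $\log N_n$, up to an error of order $\log\log n$. This holds for all bounded, nondegenerate subanalytic features, with no identifiability assumption. The proof extends the Erdős–Rényi law of longest runs to arbitrary point sets in general position. If the hull has $N$ facets and the points are labelled by fair coins, then with high probability some halfspace contains at least $\log_2N-O(\log\log N)$ points, all labelled 1.

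**KEYWORDS**

Contrastive learning, convex hull, Erdős–Rényi law, likelihood ratio, mixture models

## 1 | INTRODUCTION

Consider an unknown density $p$ and a fixed noise density $q$ on $\mathcal X\subset\mathbb R^m$. We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $Y_i$ is a fair coin, $X_i\sim p$ if $Y_i=1$, and $X_i\sim q$ if $Y_i=0$. Contrastive learning estimates $p$ by predicting the labels (Gutmann and Hyvärinen, 2012). Following Matsuda and Hyvärinen (2019), we take a feature map $f:\mathcal X\to\mathbb R^d$ and model $p(x)$ as $h(x)M_\theta(f(x))$, where

$$M_\theta(z)=\sum_{j=1}^K\exp(\phi_j^\top z+c_j),\qquad\theta=(\phi_j,c_j)_{j\le K}\in\Theta_K=\mathbb R^{K(d+1)}.$$

With $\sigma(a)=1/(1+e^{-a})$ and $L(y,s)=-y\log s-(1-y)\log(1-s)$, the empirical risk is

$$J_n(\theta)=\frac1n\sum_{i=1}^nL\big(Y_i,\sigma(a(X_i;\theta))\big),\qquad a(x;\theta)=\log\frac{h(x)M_\theta(f(x))}{q(x)}.$$

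Suppose that $p=h\cdot(M^*\circ f)$ almost everywhere, where $M^*=M_{\theta^*}$ has $K_0$ components and $K_0$ is minimal. Our subject is the amount of overfitting,

$$\Lambda_n(K)=n\Big\{J_n(\theta^*)-\inf_{\theta\in\Theta_K}J_n(\theta)\Big\},$$

which is also the maximal log-likelihood ratio of the labels.

Christensen (n.d.) used Rademacher complexity to show that $J_n$ converges uniformly on compact parameter sets in this model, and called for bounds that avoid compactness. On the whole of $\Theta_K$, with $K\ge2$, uniform convergence fails. A steep component can exploit a halfspace that has positive probability but holds no sample point, making the true risk arbitrarily large at no cost in $J_n$. It can also lower $J_n$, by covering a halfspace in which every label is 1. We determine how much is gained in this way, and show that nothing else gains appreciably more.

We make three assumptions.

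- **(A1)** The graph of $f$ is a bounded subanalytic subset of $\mathbb R^{m+d}$.
- **(A2)** The Lebesgue densities $p$ and $q$ are bounded away from $0$ and $\infty$ on $\mathcal X$.
- **(A3)** No nonzero affine function of $f(x)$ vanishes on a set of positive measure.

Conditions (A1) and (A3) hold, for instance, on a cube or ball when $1,f_1,\dots,f_d$ are linearly independent and $f$ is a polynomial map or a neural network with analytic activations.

Write $Z_i=f(X_i)$, and let $N_n$ be the number of facets of the convex hull of $Z_1,\dots,Z_n$. We use "with high probability" (w.h.p.) to mean with probability tending to one. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change between occurrences.

**Theorem 1** *Assume (A1)–(A3) and fix $K\ge K_0$. Then w.h.p.*

$$\big|\Lambda_n(K)-(K-K_0)\log N_n\big|\le C\log\log n.$$

*Moreover, there is a rational number $\kappa\in[0,\lfloor d/2\rfloor]$, determined by $\mathcal X$ and $f$ alone, such that w.h.p. $|\log N_n-\kappa\log n|\le C\log\log n$.*

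The leading term can therefore be computed without seeing the labels. We show that $\kappa=\lfloor d/2\rfloor$ for polynomial exponents of degree $d$ on an interval, and that $\kappa=m$ for the truncated Gaussian family on a ball in $\mathbb R^m$.

For ordinary mixture likelihoods the behaviour is different. The log-likelihood ratio is bounded in probability for suitably regular compact models (Dacunha-Castelle and Gassiat, 1999). It has order $\log\log n$ for normal mixtures with unbounded means (Hartigan, 1985; Liu and Shao, 2004), and it is infinite when the variances are free (Kiefer and Wolfowitz, 1956). The closest earlier results concern neural networks, where Fukumizu (2003) proved a lower bound of order $\log n$ given two redundant hidden units; see also Hagiwara (2002). We know of no earlier result that identifies the leading term for contrastive mixtures or relates it to a convex hull.

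Our lower bound belongs with the law of longest runs (Erdős and Rényi, 1970), with sharp thresholds for scanning particular geometric families (Arias-Castro et al., 2005), and with constructions of distributions that leave large halfspaces empty (Kontorovich and Larsen, 2026). Those arguments use an explicit supply of nearly independent regions. Here the facets may overlap in any pattern, and only their number is known.

Section 2 proves the law of longest runs for halfspaces, and Section 3 establishes the exponent $\kappa$. Theorem 1 and its consequences are proved in Section 4. Section 5 computes examples, and Section 6 discusses limitations.

## 2 | LONGEST RUNS IN HALFSPACES

Let $P\subset\mathbb R^d$ be a finite set of more than $d$ points, any $d+1$ of which are affinely independent. Let $\mathcal Y$ be a random subset containing each $z\in P$ independently with probability $\eta_z\ge\gamma>0$. The *weight* of $S\subseteq P$ is $w(S)=-\sum_{z\in S}\log\eta_z$. We write $\mathbb P_S$ and $\mathbb E_S$ for conditioning on $S\subseteq\mathcal Y$, which amounts to setting $\eta_z=1$ on $S$.

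**Definition** A *cap* is a set $S=\{z\in P:g(z)>0\}$ with $g$ affine. Its *cone* $\mathcal C_S$ consists of the affine functions that are nonnegative on $S$ and nonpositive on $P\setminus S$. We write $U(S)$ for the set of $z\in P\setminus S$ such that $S\cup\{z\}$ is a cap.

A nonzero affine function vanishes at no more than $d$ points of $P$, and its values there can be perturbed independently. In particular, every subset of the vertices of a facet is a cap. By Sauer's lemma, caps have at most $(k+1)^{d+1}$ distinct intersections with a set of $k$ points. For $k\ge1$, put $D=(2dk+d+1)^{d+1}$.

We first show that a small cap is almost determined by $d$ of the points that can be added to it. The lemma is in the spirit of Clarkson's (1993) bound on local minima and the compression schemes of Kuzmin and Warmuth (2007).

**Lemma 2** *To each cap $S$ with $|S|\le k$ one can assign a set $\beta(S)\subseteq U(S)$ of size at most $d$, so that no set is assigned more than $D$ times.*

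**Proof** If $|P|\le2k+d$, take $\beta(S)=\emptyset$. Otherwise, for each $V\subseteq P$ with $|V|<d$, fix a nonzero affine function $g_V$ that vanishes on $V$ and is positive at no more than $k$ points, whenever one exists.

Given $S$, we build sets $\emptyset=V_0\subset\dots\subset V_d$ with $|V_j|=j$, such that some nonzero member of $\mathcal C_S$ vanishes on $V_j$. Suppose that $V=V_j$ has been built and $j<d$. The members of $\mathcal C_S$ whose zeros in $P$ are exactly $V$ form a nonempty open subset of a space of dimension $d+1-j\ge2$. Choose such a $g$ that is not proportional to $g_V$.

Since $|P|>2k+d$, the functions $g$ and $g_V$ are both negative at some point. Hence there is a least $t>0$ for which $g-tg_V$ vanishes at a point $z\in P\setminus V$. This function is a nonzero member of $\mathcal C_S$, so we may set $V_{j+1}=V\cup\{z\}$. Note that $g_V(z)>0$ if $z\in S$.

Put $\beta(S)=V_d\setminus S$, which lies in $U(S)$ by perturbation. Given $\beta(S)$, the point added to $V_j$ belongs to $\beta(S)\cup\{g_{V_j}>0\}$, so there are at most $(k+d)^d$ possibilities for $V_d$. Finally, $S$ consists of $V_d\setminus\beta(S)$ and the points on one side of the hyperplane through $V_d$. This leaves at most $2(k+d)^d\le D$ possibilities. ∎

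Now let $A$ be the event that $\mathcal Y$ contains a member of some given family of sets of size at most $k$. Call $z$ *pivotal* if $A$ holds for $\mathcal Y\cup\{z\}$ but not for $\mathcal Y\setminus\{z\}$. This event is independent of whether $z\in\mathcal Y$. At most $k$ points of $\mathcal Y$ are pivotal, since each belongs to every member of the family contained in $\mathcal Y$. We thus have the standard bounds

$$\sum_z\mathbb P_S(z\text{ pivotal})\le k/\gamma,\qquad\mathbb P_{S\cup\{z\}}(A)-\mathbb P_S(A)\le\mathbb P_S(z\text{ pivotal})\tag{1}$$

for every $S$. Fix $\lambda\in(0,1]$. Call a cap $S$ *stuck* if $|S|\le k$ and $\mathbb P_{S\cup\{z\}}(A)>\mathbb P_S(A)+\lambda$ for every $z\in U(S)$.

**Lemma 3** *There is a constant $C=C(d,\gamma)$ such that*

$$\sum_{S\text{ stuck}}\mathbb P(S\subseteq\mathcal Y)\le(2k/\lambda)^C.$$

**Proof** We begin by conditioning on a maximising core, a device from the theory of spread families (Alweiss et al., 2021). Choose $R\subseteq P$ to maximise

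$$\nu(R)=\sum_{S\text{ stuck},\ S\supseteq R}e^{-w(S\setminus R)},$$

and call the maximum $\nu$. It suffices to bound $\nu$, which we may assume positive. From now on, $S$ ranges over stuck caps containing $R$.

Let $W$ count the $S$ contained in $\mathcal Y$, so that $\mathbb E_RW=\nu$. If $B\supseteq R$ and $|B|\le dk$, grouping the caps by $S\cap B$ and using maximality gives $\mathbb E_BW\le D\nu$. Applying this repeatedly, with $B$ a union of caps, yields

$$\mathbb E_RW^d\le(D\nu)^d.\tag{2}$$

Let $W_z$ count the $S\subseteq\mathcal Y$ with $z\in\beta(S)$. Put $\rho=\gamma\lambda/(4k)$ and $T=\{z:W_z>\rho\nu\}$. Then $|T|\le dW/(\rho\nu)$, and each event $\{z\in T\}$ is increasing in $\mathcal Y$.

Call $S$ *exceptional* if $\mathbb P_S(z\in T)<\lambda/2$ for some $z\in\beta(S)$. As $S$ is stuck, (1) gives $\mathbb P_S(z\text{ pivotal},\,z\notin T)\ge\lambda/2$ for that $z$. Therefore

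$$\frac\lambda2\sum_{S\text{ exceptional}}\mathbb P_R(S\subseteq\mathcal Y)\le\sum_z\mathbb E_R\big[W_z\mathbf 1\{z\text{ pivotal},\,z\notin T\}\big]\le\rho\nu\,\frac k\gamma=\frac{\lambda\nu}4.$$

So the non-exceptional caps contribute at least $\nu/2$ to $\mathbb E_RW$. For each of them, $\mathbb P_S(\beta(S)\subseteq T)\ge(\lambda/2)^d$, because increasing events are positively correlated under a product measure (Harris, 1960). Lemma 2 and (2) now give

$$\frac\nu2\Big(\frac\lambda2\Big)^d\le\mathbb E_R\,\#\{S:\beta(S)\subseteq T\}\le D\,\mathbb E_R(1+|T|)^d\le D\Big(1+\frac{dD}\rho\Big)^d,$$

which bounds $\nu$ as required. ∎

We can now prove the law of longest runs. The idea is to grow a heavy cap one point at a time, in such a way that conditioning on it hardly changes the probability that a heavy cap exists.

**Theorem 4** *Let $r\ge1$ and suppose that $\gamma\le\eta_z\le1-\gamma$ for all $z$. There is a constant $C=C(d,\gamma,r)$ with the following property. If the convex hull of $P$ has $N\ge C$ facets, then with probability at least $1-1/\log N$, the set $\mathcal Y$ contains a union of $r$ caps that has weight at least $r(\log N-C\log\log N)$.*

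**Proof** Put

$$t=\log N-C\log\log N,\qquad k_0=\lceil\gamma^{-1}\log N\rceil+1,\qquad k=rk_0,\qquad\lambda=\frac1{k\log N}.$$

We may assume $t>0$. Let $A$ be the event that $\mathcal Y$ contains a union of $r$ caps with at most $k$ points and weight at least $rt$. We claim that for every $R$ with $|R|\le k-k_0$, there is a cap $S$ such that

$$w(S\setminus R)\ge t,\qquad|S\setminus R|\le k_0,\qquad\mathbb P_{R\cup S}(A)\le\mathbb P_R(A)+\lambda k_0.\tag{3}$$

Call a cap *reachable* if it can be built from $\emptyset$ through a sequence of caps $S$, where each step adds one point and raises $\mathbb P_{R\cup S}(A)$ by at most $\lambda$. For each facet, choose a maximal reachable subset $\tau$ of its vertices. Every other vertex $z$ of that facet has $\mathbb P_{R\cup\tau}(z\text{ pivotal})>\lambda$. By (1), at most $k/(\gamma\lambda)$ points have this property for a given $\tau$. Hence there are at least $N\{1+k/(\gamma\lambda)\}^{-d}$ reachable caps.

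Suppose that all of them satisfy $w(S\setminus R)<t$. Each point has weight at least $\gamma$, so they all have at most $k$ points. A maximal reachable cap is then stuck for the measure $\mathbb P_R$, and satisfies $\mathbb P_R(S\subseteq\mathcal Y)>e^{-t}$. By Lemma 3, there are at most $e^t(2k/\lambda)^{C'}$ maximal reachable caps, and each contains at most $D$ caps. Comparing the two counts gives $N\le e^t(\log N)^{C''}$, with $C''$ depending only on $d,\gamma,r$. This is false if $C>C''$.

Some reachable cap therefore has $w(S\setminus R)\ge t$. The first such cap in its sequence satisfies (3), since adding a point of $R$ leaves the conditional probability unchanged.

Apply (3) $r$ times, starting from $R=\emptyset$ and replacing $R$ by $R\cup S$ each time. The final set has $\mathbb P_R(A)=1$, so $1\le\mathbb P(A)+\lambda k$. ∎

**Remark** For the vertices of a convex polygon and fair coins, caps are arcs, and Theorem 4 recovers a run of about $\log_2N$ heads. Its leading constant is therefore sharp.

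## 3 | COUNTING FACETS

Let $\mu$ be the law of $Z_1$. By (A3), the sample is almost surely in general position. Let $V$ be the smaller of the $\mu$-masses of the two sides of the hyperplane through $Z_1,\dots,Z_d$, and put $G(\varepsilon)=\mathbb P(V\le\varepsilon)$.

We use three facts about globally subanalytic sets, which we call *definable* (van den Dries and Miller, 1996). They are closed under first-order definitions. The sets in a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals. A definable function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic there to a nonzero multiple of a rational power of $\varepsilon$. The proof below contains a crude substitute for the volume asymptotics of Comte et al. (2000).

**Lemma 5** *(i) There is $\alpha>0$ such that the $\varepsilon$-neighbourhood of every hyperplane has $\mu$-mass at most $C\varepsilon^\alpha$.*

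*(ii) There is a rational $\kappa$, determined by $\mathcal X$ and $f$, such that $G(\varepsilon)=\varepsilon^{d-\kappa}\{\log(1/\varepsilon)\}^{O(1)}$ as $\varepsilon\to0$.*

**Proof** We may assume $\mathcal X\subseteq[0,1]^m$. We claim that for every definable $F(u,x)\in[0,1]$, with $x\in[0,1]^j$, there is a definable $\tilde F(u)\in[0,1]$ such that

$$\tilde F(u)\le\int F(u,x)\,dx\le C\tilde F(u)\log^j\{e/\tilde F(u)\},\tag{4}$$

where the right side is read as zero if $\tilde F(u)=0$. For $j=1$, take $\tilde F(u)=\sup_I|I|\inf_{x\in I}F(u,x)$, over intervals $I$. The set $\{x:F(u,x)>t\}$ consists of boundedly many intervals of length at most $\tilde F(u)/t$. So the integral is at most $\int_0^1\min(1,C\tilde F(u)/t)\,dt$, which gives (4). This last expression is increasing and concave in $\tilde F(u)$, so the general case follows by integrating one variable at a time and applying Jensen's inequality.

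For (i), apply (4) to the indicator that $x\in\mathcal X$ and $f(x)$ is within $\varepsilon$ of a hyperplane $H$. The function $\sup_H\tilde F(H,\varepsilon)$ is definable. It tends to zero by (A3) and compactness, and hence does so at a polynomial rate.

For (ii), (4) and (A2) give a definable function $\tilde V$ of $X_1,\dots,X_d$ with $c\tilde V\le V\le C\tilde V\log^m(e/\tilde V)$. For small $\varepsilon$, it follows that

$$\mathbb P\{\tilde V\le\varepsilon/\log^{m+1}(1/\varepsilon)\}\le G(\varepsilon)\le\mathbb P(\tilde V\le C\varepsilon).$$

By (4) again, the volume of $\{\tilde V\le\varepsilon\}$ agrees with a definable function of $\varepsilon$ up to logarithmic factors. That function depends only on $\mathcal X$ and $f$. It cannot vanish near $0$, because $1\le\mathbb EN_n\le2n^d\,\mathbb E(1-V)^{n-d}$ for all $n>d$. ∎

Let $N_n(k)$ be the number of oriented hyperplanes through $d$ sample points that have at most $k$ sample points on their positive side. Thus $N_n=N_n(0)$.

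**Proposition 6** *If $k=O(\log n)$, then $\mathbb EN_n(k)\le n^\kappa(\log n)^C$, and w.h.p.*

$$n^\kappa(\log n)^{-C}\le N_n\le N_n(k)\le n^\kappa(\log n)^C.$$

*Moreover, $0\le\kappa\le\lfloor d/2\rfloor$.*

**Proof** A halfspace of mass above $(\log n)^2/n$ contains at most $k$ of $n-d$ independent points with probability at most $\exp(-c\log^2n)$. Hence

$$1\le\mathbb EN_n(k)\le2n^dG\big((\log n)^2/n\big)+o(1).$$

This gives $\kappa\ge0$ and, with Markov's inequality, the upper bounds.

For the lower bound, let $\mathcal E$ be the set of affinely independent $d$-tuples with $V\le1/(n\log n)$. For a deterministic tuple $u$ of $d-s$ points, $0\le s\le d$, put

$$\pi(u)=\mathbb P\{(u,Z_1,\dots,Z_s)\in\mathcal E\},\qquad\nu(u)=(n/\log n)^s\pi(u).$$

Choose $s$ and $u$ so that $\nu(u)$ is at least half its supremum. Comparison with the empty tuple gives $\nu(u)\ge n^\kappa(\log n)^{-C}$. If $s=0$, then $\nu(u)\le1\le N_n$ and we are done.

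Otherwise, let $W$ count the $s$-subsets of the sample that complete $u$ to a member of $\mathcal E$. Then $\mathbb EW=\binom ns\pi(u)\ge\nu(u)$ for large $n$. By the choice of $u$, appending $i$ points to it multiplies $\pi$ by at most $2(n/\log n)^i$. Summing over pairs of subsets with $i$ common points gives

$$\operatorname{Var}W\le C\sum_{i=1}^sn^{2s-i}(n/\log n)^i\pi(u)^2\le C(\mathbb EW)^2/\log n.$$

For a subset counted by $W$, the smaller side of its hyperplane contains another sample point with conditional probability at most $1/\log n$. By the inequalities of Chebyshev and Markov, w.h.p. at least $\mathbb EW/2$ subsets lie on supporting hyperplanes. Each lies in a facet, so $N_n\ge2^{-d-1}\nu(u)$.

Finally, $N_n\le Cn^{\lfloor d/2\rfloor}$ by the upper bound theorem (McMullen, 1970). ∎

## 4 | MIXTURES OF EXPONENTIAL FAMILIES

Write a mixture as $M=\sum_{j\le K}e^{g_j}$, with each $g_j$ affine, and call the norm of the gradient of $g_j$ its *slope*. Let $\mathcal Z$ be the compact support of $\mu$, and let $\|\cdot\|$ be the supremum norm on $\mathcal Z$.

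We first control components of bounded slope. To avoid identifiability assumptions, we use finite generation of ideals, as in Roytwarf and Yomdin (1997).

**Lemma 7** *Fix $J$ and $\omega$. The functions $T(z)=\sum_{j\le J}b_je^{\phi_j^\top z}$ with $b_j\in\mathbb R$, $|\phi_j|\le\omega$ and $\|T\|\le1$ can be divided into at most $(C/\varepsilon)^C$ classes of diameter at most $\varepsilon$, for each $\varepsilon\in(0,1]$.*

**Proof** We use Cartan's division theorem with bounds (Gunning and Rossi, 1965, Chapter II, Section D). Let $G_1,\dots,G_s$ be holomorphic on a neighbourhood $\Omega$ of $u_0$. Then there are a neighbourhood $\Omega'$ and a constant $C$ such that any bounded holomorphic $F$ on $\Omega$, whose germ at $u_0$ lies in the ideal generated by the $G_l$, can be written on $\Omega'$ as $\sum_lH_lG_l$, with $H_l$ holomorphic and $|H_l|\le C\sup_\Omega|F|$.

Write $T_u$ for the function with parameter $u=(b,\phi)$, and fix $u_0$ in the compact set $\{|b|=1,\ |\phi_j|\le\omega\}$. The ring of holomorphic germs at $u_0$ is Noetherian. So the ideal generated by the germs $u\mapsto T_u(z)$, $z\in\mathcal Z$, is generated by those for finitely many points $z_1,\dots,z_s\in\mathcal Z$. Near $u_0$ we therefore have

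$$T_u(z)=\sum_lH_l(u,z)T_u(z_l),$$

with $H_l$ bounded uniformly in $z$. By Cauchy's estimates, the $H_l$ are also Lipschitz in $u$ on a smaller neighbourhood, uniformly in $z$.

Finitely many such neighbourhoods cover the compact set. Each $T$ in the lemma is a multiple of some $T_u$, and so equals $\sum_lv_lH_l(u,\cdot)$ with $v_l=T(z_l)\in[-1,1]$. Grids of mesh $c\varepsilon$ in $(u,v)$ give the classes. ∎

Next, we show that steep components cannot hide an error made by the others.

**Lemma 8** *There are $\omega,c>0$ such that the components of every $K$-component mixture $M$ can be split into two groups, with sums $M_0$ and $M_1$, as follows.*

1. *The components of $M_0$ have slope at most $\omega$.*
2. *For some $z_0\in\mathcal Z$, we have $|M-M^*|\ge c\|M_0-M^*\|$ at all points of $\mathcal Z$ within distance $c$ of $z_0$.*
3. *If $M_0$ has fewer than $K_0$ components, then $\|M_0-M^*\|\ge c$.*

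**Proof** Suppose that, for each $l$, some mixture $M^{(l)}$ has no splitting satisfying 1 and 2 with $\omega=l$ and $c=1/l$. Pass to a subsequence along which each slope is bounded or tends to infinity. Let $M_0^{(l)}$ collect the components of bounded slope, and put $\delta_l=\|M_0^{(l)}-M^*\|$, which must be positive for large $l$. By Lemma 7, we may assume that $(M_0^{(l)}-M^*)/\delta_l$ converges uniformly to a continuous $T$ with $\|T\|=1$.

After division by $\delta_l$, each remaining component has the form $\exp(t_lg_l)$, where $t_l\to\infty$ and the affine function $g_l$ has a coefficient vector of norm one. We may assume that each $g_l$ converges to a nonzero limit. The set $\{|T|>1/2\}$ has positive $\mu$-mass, so by (A3) it contains a point $z_0$ at which none of these limits vanishes. Near $z_0$, each $\exp(t_lg_l)$ tends uniformly to $0$ or to $+\infty$. Thus $|M^{(l)}-M^*|\ge\delta_l/4$ on a fixed neighbourhood of $z_0$ in $\mathcal Z$ for large $l$, a contradiction.

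Now fix $\omega$. If 3 failed for every $c$, a sequence of mixtures with bounded slopes and fewer than $K_0$ components would converge to $M^*$. Their coefficients $e^{c_j}$ would be bounded, and a subsequential limit would contradict the minimality of $K_0$. ∎

Fix such a splitting for every $M$, and call the components of $M_1$ *steep*. Let $\bar g$ denote $g$ clipped to $[-\log n,\log n]$. The next lemma links steep components to the hull.

**Lemma 9** *W.h.p., for every $k$, the affine functions that are positive at no more than $k$ sample points can be divided into at most $N_n(k)(\log n)^C$ classes, within each of which*

$$\max_i|\bar g(Z_i)-\bar g'(Z_i)|\le1/\log n.$$

**Proof** By Lemma 5(i), w.h.p. every sample point is at distance at least $n^{-b}$ from every hyperplane through $d$ others, where $b=(d+2)/\alpha$.

Each function in question belongs to a cone $\mathcal C_S$ with $|S|\le k$. This is a pointed polyhedral cone of dimension $d+1$, and its extreme rays are among the oriented hyperplanes counted by $N_n(k)$. Choose an extreme ray in each nonzero face. Starting from $g\in\mathcal C_S$, subtract along the chosen ray until a proper face is reached, and repeat. This covers $\mathcal C_S$ by cones with $d+1$ generators, one cone for each complete flag of faces. An extreme ray belongs to at most $2^d$ cones $\mathcal C_S$, and to at most $d!$ flags in each. So at most $2^dd!\,N_n(k)$ such cones are needed in total.

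In one of them, write $g=\sum_{l=1}^{d+1}a_lg_l$, where $a_l\ge0$ and the generators have slope one. For each $i$, the numbers $g_l(Z_i)$ have a common sign, and each is zero or has modulus in $[n^{-b},C]$. Divide $[0,\infty)$ into $[0,1/n)$, $[n^{b+1},\infty)$, and $O(\log^3n)$ intervals whose endpoints have ratio at most $1+1/(2\log^2n)$. Classify $g$ by the intervals containing its coefficients.

Take $g,g'$ in one class. At each $Z_i$, either both have modulus at least $n$, or

$$|g'|\le\Big(1+\frac1{2\log^2n}\Big)|g|+\frac Cn$$

and the same holds with $g$ and $g'$ exchanged. In both cases, their clipped values differ by at most $1/\log n$ for large $n$. ∎

**Proof of Theorem 1** The statement about $\kappa$ is Proposition 6. Condition on $X_1,\dots,X_n$. The labels are then independent, with means $\eta_i=p(X_i)/\{p(X_i)+q(X_i)\}$ bounded away from $0$ and $1$. For $v\in\mathbb R^n$, put

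$$\ell(v)=\sum_i\{L(Y_i,\eta_i)-L(Y_i,\sigma(v_i))\},\qquad\Delta(v)^2=\sum_i\{\sigma(v_i)-\eta_i\}^2.$$

Then $\Lambda_n(K)=\sup_M\ell(v(M))$, where $v_i(M)=\operatorname{logit}\eta_i+\log\{M(Z_i)/M^*(Z_i)\}$.

*Lower bound.* If $K=K_0$ or $N_n\le\log n$, it suffices that $\Lambda_n(K)\ge0$. Otherwise, apply Theorem 4 with $r=K-K_0$ and with $\mathcal Y$ the set of points labelled 1. Represent the resulting caps by affine functions $g_1,\dots,g_r$ that vanish at no sample point, and take $M=M^*+\sum_je^{tg_j}$. As $t\to\infty$, the fitted probability tends to $1$ on the union of the caps and to $\eta_i$ elsewhere. So $\ell(v(M))$ tends to the weight of the union, which w.h.p. is at least $r\log N_n-C\log\log n$.

*Upper bound, step 1: discretisation.* Define $\tilde v(M)$ like $v(M)$, with each $g_j(Z_i)$ replaced by $\bar g_j(Z_i)$ rounded down to a multiple of $1/n$. Then

$$\ell(v(M))\le\ell(\tilde v(M))+C,\qquad|\sigma(v_i(M))-\sigma(\tilde v_i(M))|\le C/n.\tag{5}$$

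Indeed, clipping from above lowers a fitted probability but leaves it above $1-C/n$. Clipping from below raises the odds by at most $C/n$, and rounding moves the logit by at most $1/n$. None of these operations raises a single loss by more than $C/n$.

The rounded values of a component are determined by the position of its coefficient vector relative to $O(n^2\log n)$ hyperplanes in $\mathbb R^{d+1}$. Hence the set $\mathcal V$ of all vectors $\tilde v(M)$ has at most $n^C$ elements. For fixed $v$, the Hellinger affinity satisfies $\mathbb Ee^{\ell(v)/2}\le e^{-\Delta(v)^2/2}$. The inequalities of Markov and Hoeffding, with a union bound, show that w.h.p., for all $v,v'\in\mathcal V$,

$$\ell(v)\le C_1\log n-\Delta(v)^2,\qquad\sum_i(Y_i-\eta_i)(v_i-v'_i)\le C\sqrt{\log n}\,\|v-v'\|_2.\tag{6}$$

By (5) and (6), a mixture has $\ell(v(M))\le C$ unless it belongs to

$$\mathcal M=\{M:\Delta(\tilde v(M))^2\le C_1\log n\}.$$

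This set does not depend on the labels.

*Step 2: localisation.* By compactness of $\mathcal Z$, w.h.p. every ball in Lemma 8 contains at least $cn$ sample points. Also, $|\sigma(v_i(M))-\eta_i|\ge c\min\{1,|M-M^*|(Z_i)\}$. Hence every $M$ satisfies

$$cn\min\{1,\|M_0-M^*\|\}^2\le\sum_i\min\{1,|M-M^*|(Z_i)\}^2\le C\{1+\Delta(\tilde v(M))^2\}.\tag{7}$$

Since $M_1\le|M-M^*|+\|M_0-M^*\|$ on $\mathcal Z$, every $M\in\mathcal M$ satisfies

$$\|M_0-M^*\|\le\delta:=C\sqrt{\frac{\log n}n},\qquad\sum_i\min\{1,M_1(Z_i)\}^2\le C\log n.\tag{8}$$

By part 3 of Lemma 8, $M$ has $s\le K-K_0$ steep components. By (8), the exponent of each is positive at no more than $k=C\log n$ sample points.

*Step 3: counting.* Fix $s$, and consider the mixtures in $\mathcal M$ with $s$ steep components. Classify $(M_0-M^*)/\delta$ by Lemma 7 with $\varepsilon=1/\log n$, and classify each steep component by Lemma 9. By Proposition 6, there are w.h.p. at most $n^{s\kappa}(\log n)^C$ classes.

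Let $\bar M_1$ be the sum of the clipped steep components. By (8), $M_0$ is bounded away from $0$ and $\infty$ on $\mathcal Z$. So $\tilde v_i(M)$ equals $\log(M_0+\bar M_1)(Z_i)+O(1/n)$, plus a term not depending on $M$. Within a class, $M_0$ varies by at most $\delta/\log n$, and $\bar M_1(Z_i)$ by a factor of at most $e^{1/\log n}$. For $M,M'$ in one class, we thus have

$$|\tilde v_i(M)-\tilde v_i(M')|\le\frac C{\log n}\big[\delta+\min\{1,M_1(Z_i)\}\big]+\frac Cn.$$

Write $v=\tilde v(M)$ and $v'=\tilde v(M')$. By (8), $\|v-v'\|_2\le C/\sqrt{\log n}$. Concavity of $\ell$ and (6) give

$$\ell(v)-\ell(v')\le\sum_i\{Y_i-\sigma(v'_i)\}(v_i-v'_i)\le\big\{C\sqrt{\log n}+\Delta(v')\big\}\|v-v'\|_2\le C.$$

Choose one representative from each class, without using the labels. Each has $\mathbb Ee^{\ell(v')}=1$. By Markov's inequality, w.h.p. none has $\ell(v')$ larger than the logarithm of the number of classes plus $\log\log n$. Consequently, w.h.p. every $M\in\mathcal M$ with $s$ steep components satisfies

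$$\ell(v(M))\le s\kappa\log n+C\log\log n.\tag{9}$$

Since $s\le K-K_0$, Proposition 6 completes the proof. ∎

The proof also shows where the superfluous components go, and how large a penalty is needed to remove them.

**Corollary 10** *Fix $K>K_0$.*

*(a) Suppose that $0<b<\kappa/(d+1)$ and $nJ_n(\hat\theta_n)\le n\inf_{\Theta_K}J_n+o(\log n)$. Then w.h.p., $K-K_0$ components of $\hat\theta_n$ have slope above $n^b$, and the sum of the others is within $C\sqrt{(\log n)/n}$ of $M^*$, uniformly on $\mathcal Z$.*

*(b) Let $\hat K$ minimise $n\inf_{\Theta_j}J_n+tj\log n$ over $1\le j\le K$. Then w.h.p., $\hat K=K_0$ if $t>\kappa$, and $\hat K=K$ if $0\le t<\kappa$.*

**Proof** (a) By Theorem 1 and (9), the fitted mixture lies in $\mathcal M$ and has exactly $K-K_0$ steep components. The claim about the others follows from (8). A grid on the coefficients divides the affine functions of slope at most $n^b$ into $n^{b(d+1)}(\log n)^C$ classes of the kind in Lemma 9, since intercepts of modulus above $Cn^b$ make $\bar g$ constant. If one steep component has such a slope, step 3 therefore bounds $\ell$ by

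$$\{(K-K_0-1)\kappa+b(d+1)\}\log n+C\log\log n,$$

which is too small.

(b) For $j<K_0$, Lemma 8 and (5)–(7), applied to $j$-component mixtures, give $\Lambda_n(j)\le-cn$ w.h.p. For $j\ge K_0$, apply Theorem 1. ∎

**Remark** The BIC penalty corresponds to $t=(d+1)/2$. It is always large enough because of the upper bound theorem for polytopes, with a margin of only $1/2$ in the worst case. When $\kappa>0$, every penalty of order $o(\log n)$ selects the largest model at the global optimum. This includes bounded penalties of AIC type (cf. Matsuda et al., 2021) and the $\log\log n$ penalties that suffice for ordinary likelihood in location mixtures (Gassiat and van Handel, 2013).

## 5 | EXAMPLES

We now compute $\kappa$ for three families. The last is the Gaussian family truncated to a ball, with its full natural parameter space.

**Proposition 11** *(a) If $f(x)=(x,x^2,\dots,x^d)$ on an interval, then $\kappa=\lfloor d/2\rfloor$.*

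*(b) If $f(x)=x$, then $\kappa=(d-1)/(d+1)$ on a ball and $\kappa=0$ on a cube.*

*(c) If $f$ consists of all monomials of degree one and two on the unit ball in $\mathbb R^m$, then $\kappa=m$.*

**Proof** We may take $X$ to be uniform. In (a), the hull is a cyclic polytope, which has of order $n^{\lfloor d/2\rfloor}$ facets. In (b), $\mathbb EN_n$ has order $n^{(d-1)/(d+1)}$ for the ball and $(\log n)^{d-1}$ for the cube (Bárány, 1989), and Proposition 6 identifies $\kappa$.

In (c), any $m$ sample points are zeros of the square of an affine function of $x$, and so span a face (cf. Leroux and Rademacher, 2021). Hence $\kappa\ge m$. For the converse, we construct $\varepsilon^{-m}\{\log(1/\varepsilon)\}^C$ sets of volume $O(\varepsilon)$ such that, for every nonconstant quadratic $g$ with $\operatorname{vol}\{x\in\mathcal X:g\ge0\}\le\varepsilon$, one of them contains $\{g\ge0\}$. This gives $G(\varepsilon)\le\varepsilon^{d-m}\{\log(1/\varepsilon)\}^C$, and so $\kappa\le m$.

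Add a constant to $g$ so that the volume is exactly $\varepsilon$, and scale so that the maximum on the ball is $g(x_0)=1$. The optimality conditions for a quadratic on a ball (Moré and Sorensen, 1983) say that

$$1-g(x)=\sum_j\alpha_j\{e_j^\top(x-x_0)\}^2+\lambda(1-|x|^2),$$

where the $e_j$ are orthonormal, $\alpha_j\ge0$, $\lambda\ge0$, and $|x_0|=1$ if $\lambda>0$. Put $r_j=\min(1,\alpha_j^{-1/2})$, $E=\{y:|e_j^\top y|\le r_j/\sqrt m\text{ for all }j\}$, and

$$B_t=\{x\in\mathcal X:x-x_0\in tE,\ \lambda(1-|x|^2)\le t\}.$$

Then $B_{1/2}\subseteq\{g\ge0\}\subseteq B_{2\sqrt m}$, which implies $\prod_jr_j\ge c\varepsilon$ and $\lambda\le C/\varepsilon$.

Round $r_j$ up to a power of two $r_j'$, and round $\lambda$ down to $\lambda'\in\{0,1,2,4,\dots\}$. Approximate $e_j$ and $e_j^\top x_0$ by points $e'_j$ and $t'_j$ from fixed $r'_j$-nets, with $O(r_j^{-m})$ choices for the pair. The set

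$$\{x\in\mathcal X:|e_j'^\top x-t'_j|\le4r'_j\text{ for all }j,\ \lambda'(1-|x|^2)\le1\}$$

contains $\{g\ge0\}$ and lies in $B_C$, and the number of such sets is as required. It remains to show that $\operatorname{vol}B_C\le C'\operatorname{vol}B_{1/2}$. For $\lambda=0$, this follows from convexity.

For $\lambda>0$, put $\xi(y)=1-|x_0+y|^2=l(y)-|y|^2$, with $l$ linear. Given a symmetric convex body $F$, let $\Omega_F=\{y\in F:\xi(y)\ge0\}$ and $s=\max_F\xi=\xi(y^*)>0$. We claim that

$$\operatorname{vol}\{y\in F:0\le\xi(y)\le\tau\}\asymp\min(1,\tau/s)\operatorname{vol}\Omega_F,\tag{10}$$

with constants depending only on $m$. We may assume $\tau<s$. By concavity, $\xi\ge\tau$ on $(\tau/s)y^*+(1-\tau/s)\Omega_F$, which gives the upper bound.

For the lower bound, note that $|y|^2\le l(y)\le4\xi(y/2)\le4s$ on $\Omega_F$. If $y\in\Omega_F/8$, the segment $y+uy^*$, $|u|\le1/2$, lies in $F$. Along it, $\xi$ goes from at most $0$ to at least $s/2$, with derivative at most $9s$ in modulus. So $\xi\in[0,\tau]$ for a set of $u$ of length at least $\tau/(18s)$. Integrating over $y$ proves (10).

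Finally, compare (10) for $(F,\tau)=(CE,C/\lambda)$ and $(E/2,1/(2\lambda))$. Since $s$ increases with $F$ and $\Omega_{CE}\subseteq2C\,\Omega_{E/2}$, the required volume bound follows. ∎

## 6 | DISCUSSION

Without a bound on the parameters, a superfluous mixture component gains the logarithm of the number of facets of the feature hull. This can be far smaller than a parameter count suggests. A truncated Gaussian component has $(m+1)(m+2)/2$ parameters but gains only about $m\log n$. The gain also depends on the shape of the sample space: for $d\ge2$, the same linear features give order $\log n$ on a ball and $O(\log\log n)$ on a cube.

The result concerns the global infimum with $d$ and $K$ fixed. The constant in the $\log\log n$ term has not been optimised, and may be large when $d$ is large. Condition (A3) excludes features that put mass on a hyperplane, such as ReLU outputs that vanish on an open set. We have also kept the noise density fixed, whereas Christensen (n.d.) allows it to be a second fitted mixture. Steep components of the two mixtures could then cancel, so that case needs a different upper bound. Unbounded features likewise remain open.
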